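\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sW}{\mathsf{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Ky Fan Cones and Normal Transport:\\ A Classification in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transportation proof of the R\'enyi entropy-power inequality of Dembo, Cover and Thomas works with Kn\"othe maps and with Brenier maps. We ask which other maps would do. Call \emph{flavor} a cone of matrices that satisfies Ky Fan's determinant inequality, for any number of terms, and contains the Jacobian matrices of a transport from the normal density to each positive continuous density with Gaussian decay. Derivatives are taken in a bounded-variation sense, and the cone need not be convex, smooth or nondegenerate. Flavors are characterized in every dimension. Up to linear changes of variables they are block triangular, and every irreducible block of size other than two is of Brenier type. A block of size two is governed by a $1$-Lipschitz function on the hemisphere, which can depend on the preceding blocks but never on the following ones. Conversely, every cone of this form that satisfies Ky Fan's inequality is a flavor.
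\end{abstract}

\section{Introduction}

Let $h_r(X)=-r'\log\|f\|_r$ be the R\'enyi entropy of a random vector $X\sim f$ in $\R^n$, where $\frac1r+\frac1{r'}=1$. Suppose that $p',q',r'$ have the same sign and $\frac1{p'}+\frac1{q'}=\frac1{r'}$, and put $\lambda=r'/p'$. Dembo, Cover and Thomas~\cite{DCT} showed that, among independent $X,Y$, the quantity
\begin{equation}\label{dct}
h_r(\sqrt\lambda X+\sqrt{1-\lambda}\,Y)-\lambda h_p(X)-(1-\lambda)h_q(Y)
\end{equation}
is smallest for i.i.d.\ normal vectors. This is the sharp form of Young's inequality and of its converse, for which Barthe~\cite{Barthe} gave a proof by transportation.

Rioul~\cite{Rioul19} proves this result, and deduces a range of R\'enyi entropy-power inequalities, by writing the escort variables of $X$ and $Y$ as images $T(X^*)$, $U(Y^*)$ of normal vectors and rotating the pair $(X^*,Y^*)$. The decisive property of the maps is Ky Fan's inequality
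\[
\det\bigl(\lambda T'(x)+(1-\lambda)U'(y)\bigr)\ge(\det T'(x))^\lambda(\det U'(y))^{1-\lambda}.
\]
His normal transport lemma is offered in two ``flavors'': Kn\"othe maps, with triangular Jacobian matrices, and Brenier maps, with symmetric ones. For Shannon's entropy these were used in~\cite{Rioul17} and~\cite{CFP}, respectively. Because $x$ and $y$ are unrelated, the inequality constrains the set of \emph{all} Jacobian matrices that occur. This suggests a question: what is the complete list of flavors?

Some intermediate constructions are known. Kn\"othe's map is a limit of optimal maps for weighted quadratic costs~\cite{CGS}, and conditional Brenier maps~\cite{CCG} give block triangular transports. All of them impose linear conditions on $T'$. We know of no published classification.

In this paper, we give a necessary and sufficient condition in every dimension. Since the answer must include Kn\"othe maps, no ellipticity or irreducibility can be assumed, and the way diagonal blocks interact has to be determined. They can be coupled nonlinearly, but in one direction only, and only blocks of size two can respond. Necessity is proved with three kinds of targets: a normal density, a normal density cut into two halves that are pulled apart, and a normal density containing a thin wall of atoms. Sufficiency rests on a degenerate Beltrami equation. The necessary condition applies in particular to families of diffeomorphisms. The maps we construct are only weakly differentiable, which is enough for~\eqref{dct}; we do not claim that they are smooth or unique.

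\section{Flavors}\label{secflavors}

Throughout, $X^*$ is standard normal with density $\gamma$, in the relevant dimension. A density is \emph{regular} if it is positive, continuous and bounded by a multiple of some normal density. A \emph{cone} is a nonempty set of matrices invariant under positive scalars. It is \emph{irreducible} if no nonzero proper subspace has the same image under all its elements. We call $A$ a \emph{root} of $AA^t$, and call a set \emph{complete} if it contains a root of every positive definite matrix.

\begin{Definition}[Ky Fan Cone]
A Ky Fan cone is a cone $\cC$ of $n\times n$ matrices of positive determinant such that
\begin{equation}\label{kyfan}
\det\bigl(\textstyle\sum_i\lambda_iA^{(i)}\bigr)\ge\prod_i(\det A^{(i)})^{\lambda_i}
\end{equation}
for every finite convex combination of its elements.
\end{Definition}
\noindent By rescaling to unit determinants, this is equivalent to
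\begin{equation}\label{mink}
\det\bigl(\textstyle\sum_iA^{(i)}\bigr)^{1/n}\ge\sum_i(\det A^{(i)})^{1/n}.
\end{equation}

Let $\cK$ be the closed convex hull of $\cC$. For a locally integrable map $T$ with distributional derivative $DT$, we write $DT\in\cK$ if $\int\zeta\,DT\in\cK$ for all test functions $\zeta\ge0$. Off-diagonal derivatives of Kn\"othe maps need not exist, so we disregard the entries that $\cC$ leaves free. Let $\cF$ be the span of the rank-one matrices $N$ with $\cC+\R N=\cC$. On $\cC$ the determinant is invariant under $\cF$, since a positive log-concave polynomial on $\R$ is constant.

\begin{Definition}[Flavor]
A $\cC$-transport to $f$ is a locally integrable map $T$ such that $T(X^*)\sim f$ and $DT\in\cK$, and such that, modulo $\cF$, $DT$ is a Radon measure whose absolutely continuous part $T'$ satisfies
\[
T'\in\cC\quad\text{and}\quad f(T)\det T'=\gamma\quad\text{a.e.}
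\]
A Ky Fan cone $\cC$ is a flavor if there is a $\cC$-transport to every regular density.
\end{Definition}
\noindent Any diffeomorphism with $T'\in\cC$ and $T(X^*)\sim f$ qualifies. If $\cC$ is a flavor, so is the \emph{equivalent} cone $P\cC R$, where $R$ is orthogonal and $\det PR>0$.

Write a $2\times2$ matrix in complex notation as $Az=az+b\bar z$, so that $\det A=|a|^2-|b|^2$. If $\det A>0$, then $\arg a$ is the angle of the rotation in the polar decomposition of $A$, and
\[
\nu(A)=(b,\sqrt{\det A})/|a|
\]
lies on the open upper unit hemisphere of $\mathbb C\times\R$. For a real function $\theta$ on the hemisphere, $1$-Lipschitz for the geodesic distance, define
\[
\cC_\theta=\{A:\ \det A>0,\ a=|a|e^{i\theta(\nu(A))}\}.
\]
Brenier's cone is $\theta=0$ and Kn\"othe's is $\theta=\arcsin\nu_2$.

\begin{Definition}[Layered Cone]
A cone is layered if, for some $n=n_1+\dots+n_k$, it consists of all block lower triangular matrices whose diagonal blocks $A_1,\dots,A_k$ obey these rules.

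(i) If $n_j\ne2$, then $A_j$ is symmetric positive definite.

(ii) If $n_j=2$, then $A_j\in\cC_{\theta_j}$, where the $1$-Lipschitz function $\theta_j$ depends continuously (modulo $2\pi$) on $\det A_j$ and on $A_1,\dots,A_{j-1}$. The cone of all blocks $A_j$ so obtained is irreducible.
\end{Definition}

\begin{Theorem}\label{main}
A Ky Fan cone, in any dimension, is a flavor if and only if it is equivalent to a layered cone.
\end{Theorem}

Inequality~\eqref{kyfan} is a hypothesis here, and it limits how $\theta_j$ may vary with its parameters. It is automatic when there is no such variation:

\begin{Corollary}\label{cor}
A full block triangular cone whose diagonal blocks range independently over positive definite cones or cones $\cC_\theta$ is a flavor. The flavors of the plane are exactly the cones $\cC_\theta$.
\end{Corollary}
\noindent For instance, $\theta=\arccos\nu_3$ gives $\tr A=2\sqrt{\det A}$. Thus every regular planar density is reached by a transport whose Jacobian matrix has a double eigenvalue a.e.

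\emph{A coupled flavor.} The dependence in (ii) does occur. Take $n=1+2$, let $J$ be the rotation by $\pi/2$, and require
\[
A_1=\alpha>0,\qquad A_2=S+\tfrac{\delta^2}{\alpha+\delta}J,\qquad\delta=\sqrt{\det S},
\]
with $S$ symmetric positive definite. This cone is layered, with $\theta_2=\arcsin(c\nu_3)$ and $c\in(0,1)$ a function of $\det A_2/\alpha^2$. We have $\det A=\alpha(\delta^2+\sigma^2)$, where $\sigma=\delta^2/(\alpha+\delta)$ is convex in $(\alpha,\delta)$ and $\delta$ is concave in $S$. So~\eqref{kyfan} follows from the concavity of $\log\alpha+2\log\delta+\psi(\log\frac\delta\alpha)$, where $\psi(t)=\log(1+(1+e^{-t})^{-2})$. In the direction $(\alpha x,\delta y)$ its second derivative is
\[
-(1-\psi')x^2-(2+\psi')y^2+\psi''(x-y)^2\le0,
\]
because $0\le\psi'\le\frac8{27}$ and $\psi''\le\frac16$.

\section{Normal Targets and Block Structure}

Let $\cC$ be a Ky Fan cone and $T$ a $\cC$-transport. Choose $T'$ locally integrable in its class modulo $\cF$. Then $\int\zeta\,DT-\int\zeta T'\in\cK$ for $\zeta\ge0$, and approximation by finite sums in~\eqref{mink} gives
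\begin{equation}\label{jensen}
\det\bigl(\textstyle\int\zeta\,DT\bigr)^{1/n}\ge\int\zeta\,(\det T')^{1/n}.
\end{equation}
Differentiating~\eqref{mink} for $A+tB$ at $t=0$ gives $\tr(A^{-1}B)\ge n\det(A^{-1}B)^{1/n}$ on $\cC$. Hence, as distributions,
\begin{equation}\label{div}
\dv(A^{-1}T)\ge n\det(A^{-1}T')^{1/n}\qquad(A\in\cC).
\end{equation}
The next two lemmas adapt the integration by parts used for Gaussian transport inequalities in~\cite{CE}.

\begin{Lemma}\label{complete}
Every flavor is complete.
\end{Lemma}
\begin{proof}
Let $T$ be a $\cC$-transport to $\mathcal N(0,K)$ and $M=\E\,T(X^*)X^{*t}$. Apply~\eqref{jensen} to cutoffs of $\gamma$ and integrate by parts. With Jensen's inequality,
\[
\det M\ge\exp\E\log\det T'(X^*)=\sqrt{\det K}.
\]
But $K-MM^t$ is the covariance of $T(X^*)-MX^*$, so it is positive semidefinite and must vanish. Thus $T(x)=Mx$ a.e., and $M\in\cC+\cF=\cC$.
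\end{proof}

\begin{Lemma}[Stability]\label{stab}
Let $A\in\cC$, and let $H$ be $\R^n$ or a half-space $\{v\cdot x>0\}$. Let $T_L$ be a sequence of $\cC$-transports to regular densities, put $V_L=A^{-1}T_L$, and let $h_L$ be the density of $V_L(X^*)$. Suppose that $V_L$ is bounded in $L^2_{\rm loc}(H)$, that the image of $\gamma1_H$ by $V_L$ tends weakly to $\gamma1_H$, and that $h_L\to\gamma$ locally uniformly on an open subset of full measure of $H$. Then $T_L(x)\to Ax$ in $\gamma$-measure on $H$.
\end{Lemma}
\begin{proof}
Let $X$ be $X^*$ conditioned on $H$, and let $(X,Y)$ be a limit in law of $(X,V_L(X))$ along a subsequence. Then $Y$ has the law of $X$. By~\eqref{div}, $\dv V_L\ge n(\gamma/h_L(V_L))^{1/n}$. Test this against $\zeta\gamma$ with $0\le\zeta\in C_c^\infty(H)$. Uniform integrability and Fatou's lemma give
\[
\E\,Y\!\cdot\!\bigl(\zeta(X)X-\nabla\zeta(X)\bigr)\ge n\,\E\,\zeta(X)e^{(|Y|^2-|X|^2)/2n}.
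\]
Let $\zeta\uparrow1$, using a radial cutoff multiplied, for a half-space, by a nondecreasing function of $v\cdot x$. The derivative of the latter contributes a nonpositive term, since $v\cdot Y>0$. By Jensen's inequality $\E\,X\cdot Y\ge n=\E|X|^2=\E|Y|^2$, so $Y=X$.
\end{proof}

We shall use the following fact repeatedly:
\begin{equation}\label{rot}
\bigl|\det\textstyle\sum_i\lambda_iR_i\bigr|\le1\quad\text{for orthogonal }R_i,
\end{equation}
with equality (for positive weights) only if the $R_i$ coincide. Indeed the average is a contraction, and equality makes it an isometry. In particular, a Ky Fan cone has at most one root of each matrix. A complete one is therefore closed in $GL_n$, since its closure there is also a Ky Fan cone.

\begin{Lemma}[Blocks]\label{blocks}
In suitable orthonormal bases of the source and the target, a complete Ky Fan cone is block lower triangular with arbitrary subdiagonal blocks. The diagonal blocks $(A_1,\dots,A_k)$ are determined by the matrices $K_j=A_jA_j^t$, which are arbitrary positive definite. The cone $\cC_j$ of all $j$th blocks is complete and irreducible, and $\det>0$ on its convex hull.
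\end{Lemma}
\begin{proof}
Take a maximal chain of subspaces whose images do not depend on $A\in\cC$, and adapted bases. Maximality makes each $\cC_j$ irreducible. The convex hull of $\cC$ consists of invertible matrices, so each $\det A_j$ has a constant sign on it, which we make positive. Write $A=L\diag(A_j)$ with $L$ block unipotent. Then $AA^t=L\diag(K_j)L^t$. This factorization is unique, so by completeness all $(L,K_1,\dots,K_k)$ occur. By~\eqref{kyfan} and~\eqref{rot}, two elements with the same $K_1,\dots,K_k$ have the same diagonal blocks.
\end{proof}

The next lemma is in substance the description of achronal surfaces of anti-de Sitter space $SL_2(\R)$ as $1$-Lipschitz graphs over a hemisphere; see~\cite{BS}.

\begin{Lemma}\label{planar}
The complete Ky Fan cones of the plane are the cones $\cC_\theta$.
\end{Lemma}
\begin{proof}
The determinant is a quadratic form with polarization $\re(a\bar a_1-b\bar b_1)$. So~\eqref{mink} holds if and only if, for all pairs $A,A_1$,
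\begin{equation}\label{angle}
\re(a\bar a_1)\ge\re(b\bar b_1)+\sqrt{\det A\det A_1}.
\end{equation}
This says that the angle between $a$ and $a_1$ is at most that between $\nu(A)$ and $\nu(A_1)$. Hence $\cC_\theta$ is a Ky Fan cone. It is complete: $AA^t$ has coefficients $(|a|^2+|b|^2,2ab)$, and for fixed $\det A$ and $|b|>0$ the map $b\mapsto ab$ between circles has degree one.

Conversely, a complete Ky Fan cone $\cC$ contains a rotation, of angle $\theta_0$ say, whose $\nu$ is the pole. By~\eqref{angle}, $\arg a$ can be chosen in $(\theta_0-\frac\pi2,\theta_0+\frac\pi2)$ and is then a $1$-Lipschitz function of $\nu$ on $\nu(\cC)$. Extend it to a $1$-Lipschitz $\theta$. Then $\cC\subset\cC_\theta$, with equality by uniqueness of roots.
\end{proof}

Corollary~\ref{cor} follows from Theorem~\ref{main} and these lemmas. Indeed~\eqref{kyfan} multiplies over blocks, and a reducible $\cC_\theta$ splits into two blocks of size one by Lemma~\ref{blocks}.

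\section{Irreducible Blocks}\label{secirr}

In this section $\mathcal B$ is a complete irreducible cone of $d\times d$ matrices with $\det>0$ on its convex hull, and $\cK$ is the closure of that hull. We do not assume~\eqref{kyfan} for $\mathcal B$. For nonzero $u,e$ define sets of \emph{unit} vectors
\begin{align*}
\sV(u)&=\{v:\ uv^t\in\cK\},\\
\sW(e)&=\{w:\ w\cdot Ae\ge0\text{ for all }A\in\cK\}.
\end{align*}
The first is nonempty by taking a limit of roots of $uu^t+\varepsilon I$. The second is nonempty because the convex cone $(\operatorname{conv}\mathcal B)e$ misses $0$. Both correspondences are odd, have closed graphs, and satisfy
\begin{equation}\label{sign}
(w\cdot u)(v\cdot e)\ge0\qquad(v\in\sV(u),\ w\in\sW(e)).
\end{equation}

Given a dense sequence $e_i$ and $w_i\in\sW(e_i)$, call $u$ \emph{generic} if $w_i\cdot u\ne0$ for all $i$. Two distinct unit vectors have strictly opposite signs against some $e_i$. So by~\eqref{sign}, for generic $u$ the set $\sV(u)$ is a single vector $v(u)$, determined by the signs of the $w_i\cdot u$. Generic $e$ and $w(e)$ are defined symmetrically. A subspace \emph{carries} $\sV$ if it meets $\sV(u)$ for a dense set of $u$, and likewise for $\sW$.

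\begin{Lemma}\label{carrier}
No proper subspace carries $\sV$ or $\sW$. Consequently no $\sV(u)$ or $\sW(e)$ contains opposite vectors, and $\cK\cap-\cK$ contains no matrix of rank one.
\end{Lemma}
\begin{proof}
Let $V$ carry $\sV$, and define generic $e$ using vectors $v_i\in V$. Then $w(e+e_0)=w(e)$ for all $e_0\in V^\perp$, so $w(e)\cdot Ae_0=0$ for $A\in\mathcal B$. Thus the span $W$ of the $w(e)$ carries $\sW$, and $A^tW\subset V$.

Next let any $W$ carry $\sW$, and define generic $u$ using $w_i\in W$. For $u_0\in W^\perp$ and $v=v(u)$ we have $(u+u_0)v^t\in\cK$. As $\det(A+t(u+u_0)v^t)\ge0$ for all $t>0$, we get $v\cdot A^{-1}(u+u_0)\ge0$, whence $v\in A^tW$. So $A^tW$ carries $\sV$.

If $V$ has minimal dimension, these two steps give $A^tW=V$ for all $A\in\mathcal B$, and irreducibility forces $V=\R^d$. The second step then settles $\sW$. Finally, if $\pm w\in\sW(e)$, then $e^\perp$ carries $\sV$ by~\eqref{sign}, and symmetrically. The last assertion restates the one on $\sV(u)$.
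\end{proof}

Call a matrix $A$ \emph{monotone} if $x\cdot Ax\ge0$ for all $x$.

\begin{Lemma}\label{linear}
Either $P\cK$ consists of monotone matrices for some $P$ with $\det P>0$, or $d=2$ and $\cK\cap-\cK=\{0\}$.
\end{Lemma}
\begin{proof}
It suffices to find an invertible $P$ with $P^te/|P^te|\in\sW(e)$ for all $e$. Then $\det P>0$, since invertible monotone matrices have positive determinant. The case $d=1$ is trivial. If $d=2$ and $\pm N\in\cK$ with $N\ne0$, then $N$ is invertible and $\sW(e)$ is exactly one of $\pm JNe/|Ne|$, by Lemma~\ref{carrier}. The sign is constant because the graph is closed.

Let $d\ge3$. For generic $u_1,u_2$ with $v(u_1)\ne-v(u_2)$,
\begin{equation}\label{between}
\sV(u_1+u_2)\subset\R_+v(u_1)+\R_+v(u_2).
\end{equation}
Indeed, if $e_i$ has positive product with both $v(u_1)$ and $v(u_2)$, then $w_i\cdot(u_1+u_2)>0$, so $v\cdot e_i\ge0$ for $v\in\sV(u_1+u_2)$. Density and Farkas' lemma give~\eqref{between}.

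We claim that every $\sW(e)$ is a singleton. Otherwise it contains independent $w,\tilde w$. On the open convex cone $Z=\{u:w\cdot u>0>\tilde w\cdot u\}$ we have $\sV(u)\perp e$. By Lemma~\ref{carrier} there is an open cone $O\ne\emptyset$ on which $\sV(u)$ misses $e^\perp$. If $u,\tilde u\in Z$ and $\tilde u-u\in O$ are all generic, \eqref{between} gives $v(\tilde u)=v(u)$. Any two generic points close to a given point of $Z$ admit a common such $\tilde u$. Hence $v$ is a constant $v_*$ on the generic points of $Z$.

Fix a generic $u_0\in O$ orthogonal to neither $w$ nor $\tilde w$. By~\eqref{sign}, $w\cdot u_0$ and $\tilde w\cdot u_0$ have the same sign. So for $u$ outside a hyperplane, the line $u+\R u_0$ meets $Z\cup-Z$ in an open interval, in which all but countably many points are generic. By~\eqref{between}, $\sV(u)$ lies in the span of $v_*$ and $v(u_0)$. This contradicts Lemma~\ref{carrier} and proves the claim. By symmetry every $\sV(u)$ is a singleton.

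Thus $v,w$ are odd continuous self-maps of the sphere, and are onto by the Borsuk--Ulam theorem. If $w(e)=w(\tilde e)$, then \eqref{sign} gives $(v\cdot e)(v\cdot\tilde e)\ge0$ for all unit $v$, so $e=\tilde e$. Hence $w$ is a homeomorphism. By~\eqref{sign} and continuity it maps the great sphere $v(u)^\perp$ onto $u^\perp$. The fundamental theorem of projective geometry gives $w(e)=\pm P^te/|P^te|$ for an invertible $P$, and the sign is constant.
\end{proof}

We use these facts on monotone maps~\cite{AA}. A monotone map defined a.e.\ on an open convex set is locally of bounded variation (BV), its variation on a ball being controlled by its oscillation. Its maximal extension is single-valued and differentiable a.e. If monotone maps $W_m$ tend to $W$ a.e., then $W_m(x_m)\to W(x)$ whenever $x_m\to x$ and $W$ is single-valued at $x$. A maximal monotone map with dense range has an everywhere defined maximal monotone inverse. We also use Alberti's theorem~\cite{Alberti}: the singular part of the derivative of a BV map has a rank-one density with respect to its total variation.

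\begin{Lemma}[Compactness]\label{compact}
Consider maps from an open convex set $\Omega\subset\R^d$ to $\R^d$.

(a) If $DW_m\in\cK$ and the sequence $W_m$ is bounded in measure on compact sets, it is locally uniformly bounded.

(b) If $W_m$ is bounded in $L^1_{\rm loc}$ and $DW_m-E_m\in\cK$ with $E_m\to0$ in $L^1_{\rm loc}$, a subsequence converges a.e.\ and in $L^1_{\rm loc}$ to a map $W$ with $DW\in\cK$.

(c) If $DW\in\cK$, then $W$ is locally BV, with variation controlled by its $L^1$ norm on a larger ball, and for Borel $\varphi\ge0$,
\begin{equation}\label{area}
\textstyle\int_\Omega\varphi(W)\det W'\le\int_{\R^d}\varphi.
\end{equation}
\end{Lemma}
\begin{proof}
(a) By mollification, $DW\in\cK$ implies $w\cdot(W(\tilde x)-W(x))\ge0$ for Lebesgue points $x\ne\tilde x$ and $w\in\sW(\tilde x-x)$. By Lemma~\ref{carrier}, each unit $y$ has $w(e)\cdot y>0$ for some generic $e$. By the closed graph and compactness, there is $c>0$ such that for each unit $y$ we have $\sW(e)\cdot y\ge c$ on a cap of radius $c$. Taking $y=W(x)/|W(x)|$ shows that $|W|\ge c|W(x)|$ a.e.\ in $\Omega$ on a cone of fixed aperture with vertex $x$. This proves (a), and bounds $W$ locally by its $L^1$ norm.

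(b), (c) If $\cK\cap-\cK=\{0\}$, then $\|A\|\le\ell(A)$ on $\cK$ for a linear form $\ell$. Integration by parts gives local BV bounds, hence compactness. Otherwise $\|PA+(PA)^t\|\le2\tr PA$ on $\cK$ by Lemma~\ref{linear}. This bounds the symmetrized derivatives of $PW_m$, and maps of bounded deformation embed compactly in $L^1$ on balls~\cite{Temam}. In this case $PW$ is monotone, which gives the BV bound.

For~\eqref{area}, mollify $W$ at scale $\varepsilon$ and add $\varepsilon A_0x$, with $A_0$ in the relative interior of $\cK$. Averages of the derivative of this map along segments lie in that relative interior, hence in $\operatorname{conv}\mathcal B$. They are invertible, so the map is injective. Changing variables and using Fatou's lemma gives~\eqref{area} for continuous $\varphi$, and thus as an inequality of measures.
\end{proof}

\section{Proof of Theorem~\ref{main}: Necessity}

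Let $\cC$ be a flavor, in the form of Lemma~\ref{blocks}, and let $\cK_j$ be the closed convex hull of $\cC_j$. By Lemma~\ref{linear} we may assume that $\cK_j$ is monotone when $n_j\ne2$. By Lemma~\ref{carrier}, $\cF$ is exactly the space of subdiagonal blocks.

Let $T$ be a $\cC$-transport to a product density $\prod_jf_j(y_j)$. Its $j$th component $T_j$ depends only on $x_1,\dots,x_j$. By Fubini's theorem, almost every \emph{section} $W=T_j(x_1,\dots,x_{j-1},\cdot)$ has $DW\in\cK_j$, and $W'$ is the diagonal block $T_j'$. By~\eqref{area}, the kernels $f_j(T_j)\det T_j'$ have integral at most $1$ in $x_j$. Their product is $\gamma$, so they are its conditional densities $\gamma(x_j)$. By~\eqref{area} again, \emph{almost every section carries $\gamma$ to $f_j$}.

\begin{Proposition}[Causality]\label{causal}
The block $A_i$ depends only on $K_1,\dots,K_i$.
\end{Proposition}
\begin{proof}
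Let $A^-,A^+\in\cC$ be block diagonal, with the same $K_i$ for all $i\ne j$. We show that $A_i^-=A_i^+$ for $i<j$. In block $j$, choose a unit $u$ with $\sV(u)=\{v\}$. Let $H^\pm=\{\pm v\cdot x_j>0\}$, and let $p^\pm$ be the density of the image of $\gamma1_{H^\pm}$ by $A_j^\pm$. Multiply $p^\pm$ by continuous cutoffs that exhaust $A_j^\pm H^\pm$ and are compactly supported in its intersection with $\{|y|<\sqrt L\}$. Call the results $p_L^\pm$, and let $\varepsilon_L>0$ be the total mass lost. Define
\[
f_j(y)=p_L^-(y)+p_L^+(y-Lu)+\varepsilon_L\gamma(y),
\]
and let $f_i$ be the $\mathcal N(0,K_i)$ density for $i\ne j$. Let $T_L$ be a $\cC$-transport to the product.

For each $L$ pick any section $W_L$ of $T_{L,j}$ with the properties above. By Lemma~\ref{compact}, subsequences of $W_L/L$ converge a.e. Any limit is $u1_E$, with $E$ of probability $\frac12$ and $D(u1_E)\in\cK_j$. Mollifications of $1_E$ thus have gradients in $\R_+v$, so $E=H^+$. It follows that $W_L$ carries $\gamma1_{H^-}$ to a measure tending to $p^-$ in total variation. By Lemma~\ref{compact}(a), $W_L$ is locally uniformly bounded on $H^-$. Since the sections were arbitrary, these conclusions are uniform in the section.

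Therefore $\{|T_{L,j}|<\sqrt L\}$ differs from $H^-$ by a set of vanishing probability, and the image of $\gamma1_{H^-}$ by $T_L$ tends to its image by $A^-$. The other components of $T_L(X^*)$ are normal, hence bounded in $L^2$. Lemma~\ref{stab} gives $T_L\to A^-x$ on $H^-$. In the same way, $T_L-Lu\to A^+x$ on $H^+$. For $i<j$ the component $T_{L,i}$ does not depend on $x_j$, so $A_i^-=A_i^+$.
\end{proof}

\begin{Proposition}[Large Blocks]\label{large}
If $n_j\ge3$, then $\cC_j$ is the cone of symmetric positive definite matrices.
\end{Proposition}
\begin{proof}
Let $A\in\cC$ be block diagonal, $B=A_j$, and let $g$ be the density of $BX^*$. Fix orthonormal $e_1,e_2\in\R^{n_j}$ and a unit $\eta$ orthogonal to both. Consider the wall
\[
\Omega_\varepsilon=\{y:\ |y|<2,\ |\eta\cdot y|<\varepsilon\}.
\]
Take $f_i$ normal with covariance $K_i$ for $i\ne j$, and any regular $f_j$ equal to $g$ outside $\Omega_\varepsilon$. Lemma~\ref{stab}, with $H=\R^n$, applies to every sequence of such targets with $\varepsilon\to0$. Choosing a good section, we obtain a monotone $W$ with $DW\in\cK_j$, $W(X^*)\sim f_j$ and
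\begin{equation}\label{close}
\E\min\bigl(1,|W(X^*)-BX^*|\bigr)\le\omega(\varepsilon),
\end{equation}
where $\omega(\varepsilon)\to0$ does not depend on $f_j$.

Fix $\varepsilon$ and take two limits, using Lemma~\ref{compact}. First let $f_j$ tend weakly to a measure $\mu_m$ that equals $g$ outside $\Omega_\varepsilon$ and consists of finitely many atoms inside. This gives a monotone $W_m$ carrying $\gamma$ to $\mu_m$. Then let $\mu_m\to g$ weakly. This gives a monotone $W^\varepsilon$ carrying $\gamma$ to $g$ and satisfying~\eqref{close}.

Suppose that $W^\varepsilon$ is single-valued at $x$, with value in $\Omega_\varepsilon$. Some ball around $x$ is then mapped into $\Omega_\varepsilon$ by $W_m$ for all large $m$. There $W_m$ takes finitely many values a.e., so $DW_m$ is singular. Now the singular part of the derivative of a monotone map is symmetric, by Alberti's theorem, because monotone matrices of rank one are symmetric. Hence $DW_m$, and so $DW^\varepsilon$, is symmetric on the ball.

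Let $S^\varepsilon$ be the inverse of $W^\varepsilon$. It is everywhere defined and carries $g$ to $\gamma$. For a.e.\ $y\in\Omega_\varepsilon$, $S^\varepsilon$ is differentiable at $y$, and $W^\varepsilon$ is differentiable at $S^\varepsilon(y)$ with symmetric derivative. By the chain rule the absolutely continuous part of $DS^\varepsilon$ is symmetric in $\Omega_\varepsilon$. Its singular part is symmetric too. Thus fine mollifications of $S^\varepsilon$ have zero circulation around the unit circle of the plane of $e_1,e_2$.

Finally let $\varepsilon\to0$. The maps $S^\varepsilon$ are locally uniformly bounded, as in Lemma~\ref{compact}(a), and $W^\varepsilon\to B$ locally uniformly by~\eqref{close}. So $S^\varepsilon\to B^{-1}$ locally uniformly, and the circulation of $B^{-1}y$ vanishes: $e_1\cdot B^{-1}e_2=e_2\cdot B^{-1}e_1$. Hence $B$ is symmetric. Being monotone and invertible, it is positive definite. Completeness gives all such matrices.
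\end{proof}

Blocks of size one are positive numbers. Let $n_j=2$ and fix $A_1,\dots,A_{j-1}$. By Proposition~\ref{causal}, the set $\cS$ of admissible blocks $A_j$ is complete, and each can be followed by orthogonal blocks $A_{j+1},\dots,A_k$. By~\eqref{rot}, $\cS$ itself satisfies~\eqref{kyfan}. Its elements of a given determinant therefore generate a complete Ky Fan cone, which is some $\cC_{\theta_j}$ by Lemma~\ref{planar}. Since $\cC$ is closed in $GL_n$ and orthogonal groups are compact, the bounded function $e^{i\theta_j}$ of $(\nu,\det A_j,A_1,\dots,A_{j-1})$ has a closed graph, so it is continuous. Thus $\cC$ is layered.\hfill\qedsymbol

\section{Proof of Theorem~\ref{main}: Sufficiency}

Let $\cC$ be a layered Ky Fan cone. Each $\cC_j$ satisfies the hypotheses of Section~\ref{secirr}. Fix a block with $n_j=2$ and the preceding blocks. As above, the set $\cS$ of admissible $A_j$ satisfies~\eqref{kyfan}. It consists of matrices $M(b,s)$, $b\in\mathbb C$, $s>0$, with determinant $s^2$ and coefficients $(\Phi(b,s),b)$. Here $\Phi$ is continuous and, by~\eqref{angle},
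\[
|\Phi(b,s)|^2=|b|^2+s^2,\qquad|\Phi(b,s)-\Phi(b_1,s)|\le|b-b_1|.
\]

\begin{Proposition}[Planar Transport]\label{exist}
For positive continuous densities $f,g$ on $\R^2$, there is a map $W$ carrying $f$ to $g$ with $DW\in\cK_j$, and with $W'\in\cS$ and $g(W)\det W'=f$ a.e.
\end{Proposition}

The equation to be solved is $\partial W=\Phi(\bar\partial W,\sqrt{f/g(W)})$. We damp it, use the fixed-point method for nonlinear Beltrami equations~\cite{AIM}, and remove the damping by a Minty-type argument.

\begin{proof}
\emph{Normalization.} Extend the function $\theta_j$ for $s=1$ to the equator. It takes equal values at some pair of antipodal points. Rotations of the source and the target rotate $a$ and $b$ independently, so we may assume $\theta_j(\pm1,0)=0$. Then $\diag(1,0)$ and $\diag(0,1)$ lie in $\cK_j$. As $\det\ge0$ on $\cK_j$, all its elements have nonnegative diagonal entries.

\emph{Subsolutions.} Let $\mathcal G$ be the closed convex hull of the pairs $(A,\sigma)$ with $A\in\cS$ and $\sigma\le\log\det A$. By~\eqref{kyfan} and its derivative at an endpoint, every $(A,\sigma)\in\mathcal G$ satisfies
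\[
\det A\ge e^\sigma,\qquad\tr(B^{-1}A)\ge2+\sigma-\log\det B\quad(B\in\cS).
\]
If $\det A=e^\sigma=s^2$, take $B=M(b,s)$ with $b$ the coefficient of $A$. This gives $\re(a\overline{\Phi(b,s)})\ge|b|^2+s^2$, so $A=B\in\cS$. Call $(W,\sigma)$ a \emph{subsolution} if $(\int\zeta\,DW,\int\zeta\sigma)\in\mathcal G$ for all smooth compactly supported probability densities $\zeta$. This property passes to distributional limits. It implies $DW\in\cK_j$ and, by Lebesgue differentiation,
\begin{equation}\label{sub}
\det W'\ge e^\sigma\text{ a.e., with }W'\in\cS\text{ where equality holds.}
\end{equation}

\emph{A damped problem on a square.} First let $f,g$ be positive continuous densities on $Q=[0,\pi]^2$, and extend $g$ continuously to $\R^2$ with the same bounds. Let $\mathcal H$ be the space of $W^{1,2}$ maps $W=(W_1,W_2)$ on $Q$ such that, for some real $t$ and $i=1,2$, $W_i=0$ on $\{x_i=0\}$ and $W_i=\pi t$ on $\{x_i=\pi\}$. They have expansions
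\begin{align*}
W_1&=tx_1+\textstyle\sum\alpha_{lm}\sin lx_1\cos mx_2,\\
W_2&=tx_2+\textstyle\sum\beta_{lm}\cos lx_1\sin mx_2.
\end{align*}
The real part of $2\partial W$ is the cosine series with constant term $2t$ and coefficients $l\alpha_{lm}+m\beta_{lm}$. Its imaginary part is the sine series with coefficients $m\alpha_{lm}-l\beta_{lm}$. So $\partial$ is an isomorphism from $\mathcal H$ to $L^2(Q;\mathbb C)$, and Parseval's identity gives
\[
\|\partial W\|_2^2=\|\bar\partial W\|_2^2+\pi^2t^2.
\]
Fix $0<\kappa<1$ and a function $s$ lying between the infimum and the supremum of $\sqrt{f(x)/g(y)}$. By the contraction principle, $\partial W=\kappa\,\Phi(\bar\partial W,s)$ has a unique solution in $\mathcal H$, continuous in $s\in L^2$. It satisfies $t\ge0$, because $\re\Phi\ge0$, and
\begin{equation}\label{energy}
\pi^2t^2+(1-\kappa^2)\|\bar\partial W\|_2^2=\kappa^2\|s\|_2^2.
\end{equation}
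By Rellich's and Schauder's theorems, the map
\[
s\mapsto\sqrt{f\big/g\bigl(W/(t+1-\kappa)\bigr)}
\]
has a fixed point $s_\kappa$. Let $W^\kappa,t_\kappa$ be the corresponding solution.

\emph{Removing the damping.} The error $E_\kappa=DW^\kappa-M(\bar\partial W^\kappa,s_\kappa)$ has coefficients $((\kappa-1)\Phi,0)$. By~\eqref{energy}, $\|E_\kappa\|_2=O(\sqrt{1-\kappa})$. The normalization gives $\partial W_i^\kappa/\partial x_i\ge-\|E_\kappa\|$. Integrating from both sides of $Q$ shows that the distance from $W^\kappa$ to $t_\kappa Q$ tends to $0$ in $L^2$.

By Lemma~\ref{compact}(b), along a sequence $\kappa\to1$ we have $t_\kappa\to t$, $W^\kappa\to W$ a.e.\ and in $L^1_{\rm loc}$, and $\log s_\kappa^2\to\sigma$ weakly. The pair $(W,\sigma)$ is a subsolution and $W\in tQ$ a.e. By~\eqref{area} and~\eqref{sub},
\[
0<\textstyle\int_Qe^\sigma\le\int_Q\det W'\le\pi^2t^2.
\]
Hence $t>0$, so $s_\kappa$ converges a.e.\ and $e^\sigma=f/g(W/t)$. Now~\eqref{energy} gives $\pi^2t^2\le\int_Qe^\sigma$, so equality holds throughout. Thus $\det W'=e^\sigma$, and by~\eqref{area} $W$ carries $e^\sigma dx$ to Lebesgue measure on $tQ$. Finally $1=\int f=\int_{tQ}g(y/t)\,dy=t^2$. So $t=1$ and $W$ carries $f$ to $g$.

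\emph{The whole plane.} After translating and dilating both spaces, apply this to $f$ and $g$ conditioned on $[-L,L]^2$. The target laws are tight. By Lemma~\ref{compact}, a subsequence of the maps converges a.e., with local uniform bounds, to a map $W$ carrying $f$ to $g$. The pair $(W,\log(f/g(W)))$ is a subsolution, so $g(W)\det W'\ge f$. By~\eqref{area} the left side has integral at most $1$. Equality holds a.e., and~\eqref{sub} concludes.
\end{proof}

Now let $f$ be regular on $\R^n$. Its successive conditional densities are positive and continuous. Define the sections of $T_j$ inductively so that they carry $\gamma$ to $f(y_j\,|\,y_1=T_1,\dots,y_{j-1}=T_{j-1})$. If $n_j\ne2$, use the Brenier map, which satisfies the Jacobian equation a.e.~\cite{McCann}. If $n_j=2$, use Proposition~\ref{exist} with preceding blocks $T_1',\dots,T_{j-1}'$, which do not depend on $x_j$. Since $W'$ is the a.e.\ limit of mollified derivatives, the requirements are Borel conditions on the pair formed by $(x_1,\dots,x_{j-1})$ and $W\in L^1_{\rm loc}$. By the von Neumann--Aumann selection theorem, the sections can be chosen measurably.

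Then $T(X^*)\sim f$, so $T$ is locally integrable. By Lemma~\ref{compact}(c), the diagonal blocks of $DT$ are Radon measures. Moreover $T'\in\cC$ and $f(T)\det T'=\gamma$.

It remains to see that the singular part of $DT$ lies in $\cK$. Let $B$ be a value of its density in block $j$. It suffices to write $B=\lim_{t\to\infty}A_j(t)/t$ with $A_j(t)$ admissible for fixed preceding blocks. Indeed, taking the following blocks orthogonal then gives $\diag(0,\dots,B,\dots,0)\in\cK$. If $n_j\ne2$, take $A_j(t)=I+tB$. If $n_j=2$, then $B\in\cK_j$ has rank one by Alberti's theorem, so its coefficients satisfy $|a|=|b|$. The limit $B_1$ of $M(tb,1)/t$ has coefficients $(a_1,b)$ with $|a_1|=|b|$, and $\det(B+B_1)\ge0$ forces $a_1=a$. The proof of Theorem~\ref{main} is complete.\hfill\qedsymbol

\section{A Transportation Proof in Any Flavor}

We finally check that the argument of~\cite{Rioul19} works with the weak maps of any flavor. As~\eqref{dct} is unchanged by a common linear map, we may take the cone layered. Let $X\sim f$ and $Y\sim g$ be regular, and let $\rho$ be the density of $\sqrt\lambda X+\sqrt{1-\lambda}\,Y$. Write $f_p=f^p/\int f^p$ for escort densities. Rescaled $\cC$-transports $T,U$ carry $\gamma_p,\gamma_q$ to $f_p,g_q$. Put $Z=\sqrt\lambda\,T(X^*)+\sqrt{1-\lambda}\,U(Y^*)$, with $X^*,Y^*$ i.i.d.\ standard normal. The Jacobian equations turn~\eqref{dct} into
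\begin{multline*}
-r'\log\E\bigl[\bigl(\rho_r(Z)(\det T')^\lambda(\det U')^{1-\lambda}\bigr)^{1/r'}\bigr]\\
-\lambda h_p(X^*)-(1-\lambda)h_q(Y^*).
\end{multline*}
By~\eqref{kyfan}, the first term is at least $-r'\log\E\,\psi^{1/r'}$, where $\psi=\rho_r(Z)\det(\lambda T'+(1-\lambda)U')$.

Rotate to $\tilde X=\sqrt\lambda X^*+\sqrt{1-\lambda}\,Y^*$ and $\tilde Y=\sqrt\lambda\,Y^*-\sqrt{1-\lambda}\,X^*$. For a.e.\ fixed $\tilde y$, the map $\tilde x\mapsto Z$ is block triangular. Its sections have derivatives in the cones $\cK_j$, with absolutely continuous parts $\lambda T_j'+(1-\lambda)U_j'$. Applying~\eqref{area} block by block, the last one first, gives $\int\psi\,d\tilde x\le1$. H\"older's inequality, reversed when $r<1$, then yields $-r'\log\E\,\psi^{1/r'}\ge h_r(\tilde X)$. This is the Dembo--Cover--Thomas inequality for regular densities.

\end{document}
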